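# Private Isotonic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishing an isotonic regression over a poset $\mathcal X$ with differential privacy (DP) incurs an excess risk that grows with $|\mathcal X|$. We ask how much of this cost remains when the fit stays with the curator and only one of its values is disclosed. For convex Lipschitz losses, we give a polynomial-time algorithm that produces a monotone function, each of whose values is $\varepsilon$-DP, with expected excess empirical risk $O(\mathrm{width}(\mathcal X)/\varepsilon n)$. The bound has no logarithmic factors, holds for infinite posets, and is optimal for every poset with at least two elements.

We also determine how the logarithm returns. On $w$ disjoint chains of length $h$, protecting $k\le\log_2 h$ values costs $\Theta(wk/\varepsilon n)$, whereas protecting two values of the same monotone function already costs $\Omega(w\log h/\varepsilon n)$. For non-convex Lipschitz losses, one value of a monotone fit costs $\tilde O(\mathrm{width}(\mathcal X)/\varepsilon n)$, and here a logarithmic factor is unavoidable.

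## 1 Introduction

Isotonic regression fits a monotone function to labeled data [2]. One of its main uses is to turn a classifier's scores into probabilities [23]. In that use, the recipient often needs only the fitted value at one score.

Let $(\mathcal X,\le)$ be a poset. Its *width* is the largest size of a set of pairwise incomparable elements. For a dataset $D=((x_i,y_i))_{i\in[n]}\in(\mathcal X\times[0,1])^n$ and a loss $\ell:[0,1]^2\to\mathbb R$, let
$$\mathcal L(f;D)=\frac1n\sum_{i\in[n]}\ell(f(x_i),y_i).$$
The *excess empirical risk* of $f:\mathcal X\to[0,1]$ is $\mathcal L(f;D)-\mathcal L(f^*;D)$, where $f^*$ is an optimal monotone function. Convexity and Lipschitzness of $\ell$ always refer to its first argument.

Ghazi, Kamath, Kumar and Manurangsi [13] showed that a fit can be published with $\varepsilon$-DP at excess risk
$$O\left(\frac{\mathrm{width}(\mathcal X)\cdot\log|\mathcal X|\cdot(1+\log^2(\varepsilon n))}{\varepsilon n}\right).$$
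They also showed that the product $\mathrm{width}(\mathcal X)\cdot\log|\mathcal X|$ is necessary for some posets. Their lower bounds rule out any nontrivial guarantee on the real line.

We ask which part of this product is paid for making a prediction, and which part for publishing a model.

**Definition (Private Predictor).** A *predictor* maps $D$ to a random function $F_D:\mathcal X\to[0,1]$. It is *monotone* if $F_D$ is always monotone. It is *$k$-wise $\varepsilon$-DP* if $D\mapsto(F_D(z_1),\dots,F_D(z_k))$ is $\varepsilon$-DP for all $z_1,\dots,z_k\in\mathcal X$.

Thus the data are protected against anyone who sees at most $k$ values. The case $k=1$ is the private prediction model of Dwork and Feldman [10]. Monotone predictors with $k=|\mathcal X|$ are the algorithms studied in [13].

### 1.1 Our Results

**One Query.** A single prediction costs the width and nothing else. In fact, only the width of a subsample of the data matters. Keep each index $i\in[n]$ independently with probability $\varepsilon$, and let $\mathrm{width}_\varepsilon(D)$ be the expected width of the set of retained points $x_i$.

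**Theorem 1 (Upper Bound for Convex Losses).** *Let $\mathcal X$ be any poset, let $\ell$ be convex and $L$-Lipschitz, and let $\varepsilon\in(0,1]$. There is a monotone $1$-wise $\varepsilon$-DP predictor with expected excess empirical risk at most*
$$\frac{11\,L\cdot\mathrm{width}_\varepsilon(D)}{\varepsilon n}\;\le\;\frac{11\,L\cdot\mathrm{width}(\mathcal X)}{\varepsilon n}.$$
*Each value can be computed using $O(n)$ minimum cuts in graphs with $O(n)$ vertices.*

Following [13], call $\ell$ *$R$-distance-based* if $\ell(v,y)$ is a non-decreasing function of $|v-y|$ that vanishes at $0$ and is at least $R$ at $1/2$. The absolute and squared losses are examples.

**Theorem 2 (Lower Bound for Every Poset).** *Let $|\mathcal X|\ge2$, let $\ell$ be $R$-distance-based, and let $\varepsilon\in(0,1]$. Every $1$-wise $\varepsilon$-DP predictor, monotone or not, has expected excess empirical risk $\Omega(R\cdot\min\{1,\mathrm{width}(\mathcal X)/\varepsilon n\})$ on some dataset.*

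On the real line, where no useful model can be published, the optimal rate for one prediction is therefore $\Theta(1/\varepsilon n)$.

Theorem 1 also improves on known private predictors for binary labels. Monotone classifiers on a poset of width $w$ have VC dimension $w$. The best general result we know of, due to Li, Wang and Ye [16], reaches excess error $\alpha$ with $\tilde O(w/\alpha^2+w/\alpha\varepsilon)$ samples and is not a polynomial-time algorithm. Even for thresholds, the bound of [10] has a $\log(1/\alpha)$ factor. We obtain the optimal $O(w/\alpha^2+w/\alpha\varepsilon)$ in polynomial time (Section 3.3).

**Several Queries.** Let $\mathcal X_{w,h}$ consist of $w$ mutually incomparable chains with $h\ge2$ elements each.

**Theorem 3 (The Cost of $k$ Queries).** *Let $\varepsilon\in(0,1/2]$.*

*(a) For every poset and every convex $L$-Lipschitz loss, there is a polynomial-time $k$-wise $\varepsilon$-DP predictor with expected excess empirical risk $O(kL\cdot\mathrm{width}(\mathcal X)/\varepsilon n)$.*

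*Now let $\mathcal X=\mathcal X_{w,h}$, let $\ell$ be $R$-distance-based, and let $n\ge w\log_2(h)/\varepsilon$.*

*(b) Every $k$-wise $\varepsilon$-DP predictor has worst-case expected excess empirical risk $\Omega(Rw\min\{k,\log h\}/\varepsilon n)$.*

*(c) Every monotone $2$-wise $\varepsilon$-DP predictor has worst-case expected excess empirical risk $\Omega(Rw\log h/\varepsilon n)$.*

This explains the product in [13]. Each query costs one width, until $\log h$ queries have been made. From then on, running the algorithm of [13] on each chain is optimal up to its $\log^2(\varepsilon n)$ factor. If the answers must come from one monotone function, this point is reached at the second query.

**Non-Convex Losses.** The dependence on $|\mathcal X|$ disappears for all Lipschitz losses. However, convexity is needed for the exact rate in Theorem 1.

**Theorem 4 (General Lipschitz Losses).** *Let $\varepsilon\in(0,1]$.*

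*(a) For every poset of finite width $w$ and every $L$-Lipschitz loss, there is a monotone $1$-wise $\varepsilon$-DP predictor with expected excess empirical risk $O(Lw\log^3(2+\varepsilon n)/\varepsilon n)$.*

*(b) Let $\ell(v,y)=\min\{|v-y|,1/2\}$ and $n\ge2w/\varepsilon$. Every monotone $1$-wise $\varepsilon$-DP predictor on $\mathcal X_{w,h}$ has worst-case expected excess empirical risk $\Omega\big(w\log(\min\{h,\varepsilon n/w\})/\varepsilon n\big)$.*

**Organization.** Section 2 collects standard tools. Section 3 proves Theorems 1 and 2, Section 4 proves Theorem 3, and Section 5 proves Theorem 4. Related work and open questions are in Sections 6 and 7.

## 2 Background on Differential Privacy

Two datasets are *neighbors* if they differ in one record. A mechanism $\mathcal M$ is *$\varepsilon$-DP* [11] if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all neighbors $D,D'$ and all events $E$. Privacy is preserved by post-processing, and the parameters add under adaptive composition. For datasets differing in $r$ records, the factor becomes $e^{r\varepsilon}$ (*group privacy*).

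We use the following standard form of the exponential mechanism.

**Lemma 5 ([17]).** *Draw $a$ from a finite set $\mathcal A$ with probability proportional to $e^{-\theta s(a)}$, where $\theta>0$. Then $\mathbb E\,s(a)\le\min s+\ln|\mathcal A|/\theta$. If $s'-s$ takes values in an interval of length $\gamma$, replacing $s$ by $s'$ changes each probability by a factor of at most $e^{\theta\gamma}$.*

A set $U\subseteq\mathcal X$ is an *upper set* if $x\in U$ and $x\le x'$ imply $x'\in U$. A poset of finite width $w$ can be partitioned into $w$ chains [8].

A monotone function $f$ on a finite subposet extends to $\mathcal X$ by $x\mapsto\max(\{0\}\cup\{f(u):u\le x\})$. Hence our lower bounds for $\mathcal X_{w,h}$ hold for every poset that contains it as an induced subposet.

We write $\mathcal L^{\rm abs}=n\mathcal L$ for the unnormalized risk and $\mathrm{OPT}=\mathcal L^{\rm abs}(f^*;D)$.

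## 3 DP Isotonic Prediction with Convex Losses

### 3.1 An Efficient Algorithm

A Venn–Abers predictor [21] answers a query $x$ by adding $x$ to the data with an artificial label and refitting. We instead add the linear term $-s\,f(x)$ to the unnormalized risk, and call the resulting value $f_s(x)$. A change of one record can be offset by changing $s$ by $2L$. This suggests a random $s$, as in objective perturbation [5].

There are two obstacles. First, the values of $f_s$ come from different optimization problems, so it is unclear that $f_s$ has small risk. We show that, on the data, each of its level sets is a union or intersection of about $\mathrm{width}(\mathcal X)$ nearly optimal sets.

Second, $f_s(x)$ is not private for random $s$. For the absolute loss, it typically equals one of the labels. We resolve this by writing $s$ as a sum of two Laplace variables, sampling one and averaging over the other.

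We begin with the second step. Let $\lambda(z)=e^{-|z|/b}/(2b)$ be the Laplace density with scale $b$, and let $\Lambda$ be its distribution function.

**Lemma 6 (Smoothing).** *Suppose that each of the statistics $d_1(D),\dots,d_m(D)$ changes by at most $\Delta$ between neighbors. If $b=3\Delta/\varepsilon$ and $Z\sim\lambda$, then $\frac1m\sum_{t}\Lambda(Z-d_t(D))$ is $\varepsilon$-DP.*

*Proof.* Let $\phi(z)=\frac1m\sum_t\Lambda(z-d_t(D))$, and define $\psi$ in the same way from a neighbor $D'$. Both are continuously differentiable bijections $\mathbb R\to(0,1)$ with positive derivative.

Fix $v\in(0,1)$ and write $v=\phi(z)=\psi(z')$. Since $\phi(z'-\Delta)\le\psi(z')\le\phi(z'+\Delta)$, we have $|z-z'|\le\Delta$. The ratio of the densities of $\phi(Z)$ and $\psi(Z)$ at $v$ is
$$\frac{\lambda(z)}{\lambda(z')}\cdot\frac{\sum_t\lambda(z'-d_t(D'))}{\sum_t\lambda(z-d_t(D))}\le e^{\Delta/b}\cdot e^{2\Delta/b}=e^\varepsilon,$$
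where we compared the two sums term by term. ∎

Next we use the classical decomposition of isotonic regression into level sets (see [2, 15]). For $t\in[n]$ and an upper set $U$, define
$$W_t(U)=\sum_{i:\,x_i\in U}n\Big(\ell\big(\tfrac tn,y_i\big)-\ell\big(\tfrac{t-1}n,y_i\big)\Big),\qquad \mathrm{gap}_t(U)=W_t(U)-\min_VW_t(V).$$
Minima over sets always range over upper sets. Each summand of $W_t$ lies in $[-L,L]$, and by convexity it is non-decreasing in $t$.

If $f$ is monotone with values in $\{0,1/n,\dots,1\}$, telescoping gives
$$\mathcal L^{\rm abs}(f;D)=\sum_i\ell(0,y_i)+\frac1n\sum_tW_t(\{f\ge t/n\}).$$
Rounding $f^*$ to this grid increases $\mathcal L^{\rm abs}$ by at most $L/2$. Therefore every such $f$ satisfies
$$\mathcal L^{\rm abs}(f;D)-\mathrm{OPT}\le\frac L2+\frac1n\sum_{t\in[n]}\mathrm{gap}_t(\{f\ge t/n\}).\tag{1}$$

**Algorithm 1 (DP Isotonic Prediction for Convex Losses).**

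1. Set $b=6L/\varepsilon$ and draw a single $Z\sim\lambda$.
2. For $x\in\mathcal X$ and $t\in[n]$, let $d_t(x)=\min_{U\ni x}W_t(U)-\min_{U\not\ni x}W_t(U)$.
3. On query $x$, return $F_D(x)=\frac1n\sum_{t\in[n]}\Lambda(Z-d_t(x))$.

**Lemma 7.** *The quantity $d_t(x)$ is non-increasing in $x$ and non-decreasing in $t$. It changes by at most $L$ when a record is inserted or deleted, with the number of levels held fixed.*

*Proof.* When $x$ increases, the family of upper sets containing $x$ grows and the family avoiding $x$ shrinks. This proves the first claim.

Let $t<t'$. Let $U\ni x$ attain the first minimum at level $t'$, and let $V\not\ni x$ attain the second minimum at level $t$. Since $x\in U\cup V$ and $x\notin U\cap V$,
$$d_t(x)\le W_t(U\cup V)-W_t(V)\le W_{t'}(U)-W_{t'}(U\cap V)\le d_{t'}(x).$$
The middle inequality holds because both differences are sums over the records in $U\setminus V$.

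Finally, inserting a record adds either $0$ or a fixed $c\in[-L,L]$ to each $W_t(U)$. Both minima therefore change by amounts between $0$ and $c$. ∎

The following lemma is where the width enters.

**Lemma 8.** *For all $t\in[n]$ and $s\in\mathbb R$, the upper set $G=\{x:d_t(x)<s\}$ satisfies*
$$\mathrm{gap}_t(G)\le(|s|+L/\varepsilon)\cdot\mathrm{width}_\varepsilon(D).$$

*Proof.* We drop the subscript $t$. Since $W(U\cup V)+W(U\cap V)=W(U)+W(V)$ and gaps are non-negative,
$$\max\{\mathrm{gap}(U\cup V),\ \mathrm{gap}(U\cap V)\}\le\mathrm{gap}(U)+\mathrm{gap}(V).\tag{2}$$
Moreover, $d(x)=\min_{U\ni x}\mathrm{gap}(U)-\min_{U\not\ni x}\mathrm{gap}(U)$, and at least one of these two minima is zero.

Fix an upper set $U_0$ with gap zero. Partially order the indices by $j\prec i$ if $x_j<x_i$, or if $x_j=x_i$ and $j<i$. Let $S\subseteq[n]$ contain each index independently with probability $\varepsilon$.

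*Case $s>0$.* Here $d(x)<s$ exactly when some upper set of gap less than $s$ contains $x$. So $G$ is the union of all upper sets of gap less than $s$. Let $I=\{i:x_i\in G\}$, and for each $i\in I$ fix such a set $U_i\ni x_i$.

Let $A$ be the set of $\prec$-minimal elements of $S\cap I$, and put
$$U=U_0\cup\bigcup_{a\in A}U_a\subseteq G.$$
By (2), $\mathrm{gap}(U)\le s|A|$. The points $x_a$ with $a\in A$ are distinct and incomparable, so $\mathbb E|A|\le\mathrm{width}_\varepsilon(D)$.

For $i\in I$, let $E_i$ be the event that no $j\in S\cap I$ has $j\prec i$. Then $\Pr[i\in A]=\varepsilon\Pr[E_i]$. If $E_i$ fails, some $a\in A$ has $x_a\le x_i$, and hence $x_i\in U$. It follows that
$$\mathrm{gap}(G)\le s|A|+L\sum_{i\in I}\mathbf 1[E_i].$$
The right side has expectation $(s+L/\varepsilon)\,\mathbb E|A|$.

*Case $s\le0$.* Here $d(x)\ge s$ exactly when some upper set of gap at most $|s|$ avoids $x$. So $G$ is the intersection of all such sets. Let $I=\{i:x_i\notin G\}$, fix such sets $U_i\not\ni x_i$, and let $A$ be the set of $\prec$-maximal elements of $S\cap I$.

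By (2), the set $U=U_0\cap\bigcap_{a\in A}U_a\supseteq G$ has gap at most $|s||A|$. For $i\in I$, we can have $x_i\in U$ only if no $j\in S\cap I$ has $j\succ i$. The same count completes the proof. ∎

*Proof of Theorem 1.* By Lemma 7, $F_D$ is monotone for every value of $Z$.

**Privacy Analysis.** Fix $x$. Replacing a record changes each $d_t(x)$ by at most $2L$. Lemma 6 then shows that $F_D(x)$ is $\varepsilon$-DP.

**Utility Analysis.** Define $f_s(x)=\frac1n|\{t:d_t(x)<s\}|$. By Lemma 7, $f_s$ is monotone and $\{f_s\ge t/n\}=\{x:d_t(x)<s\}$. Combining (1) with Lemma 8 gives
$$\mathcal L^{\rm abs}(f_s;D)-\mathrm{OPT}\le L/2+(|s|+L/\varepsilon)\,\mathrm{width}_\varepsilon(D).$$

Let $Z'$ be an independent copy of $Z$. By symmetry of $\lambda$, we have $F_D=\mathbb E_{Z'}[f_{Z+Z'}]$. Also $\mathbb E|Z+Z'|=3b/2=9L/\varepsilon$. Since the loss is convex, Jensen's inequality yields
$$\mathbb E\,\mathcal L^{\rm abs}(F_D;D)-\mathrm{OPT}\le\frac L2+\frac{10L}\varepsilon\,\mathrm{width}_\varepsilon(D)\le\frac{11L}\varepsilon\,\mathrm{width}_\varepsilon(D).$$
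The last step uses $\mathrm{width}_\varepsilon(D)\ge\varepsilon$.

**Running Time.** We count real arithmetic operations, comparisons in $\mathcal X$, and evaluations of $\ell$ and $\Lambda$. The minima defining $d_t(x)$ depend only on the subposet $\{x_1,\dots,x_n,x\}$. Each is a minimum-weight closure problem, which reduces to one minimum cut [20].

On a total order, suffix sums and running minima give $d_t$ at all data points, and on all intervals between them, in $O(n)$ time per level. So $O(n^2)$ preprocessing allows each query to be answered in $O(\log n)$ time. ∎

### 3.2 A Matching Lower Bound

The antichain argument of [13], like the shattering argument of [10], can be run one value at a time.

*Proof of Theorem 2.* Let $r=\min\{n,\lceil1/\varepsilon\rceil\}$ and $m=\min\{\lfloor n/r\rfloor,\max\{1,\mathrm{width}(\mathcal X)-1\}\}$. Choose incomparable elements $a_1,\dots,a_m$ and an element $a_0$ with $a_j\not\le a_0$ for all $j\ge1$. If the width is at least $2$, take all of them from one antichain. Otherwise take $a_0<a_1$.

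For uniform $\sigma\in\{0,1\}^m$, form a dataset with $r$ copies of each $(a_j,\sigma_j)$, padded with copies of $(a_0,0)$. Its optimal risk is zero.

Flipping $\sigma_j$ changes $r\le2/\varepsilon$ records. By group privacy, $\mathbf 1[F_D(a_j)\ge1/2]\ne\sigma_j$ with probability at least $e^{-2}/2$. Each such error adds at least $Rr/n$ to the risk. The claim follows because $rm=\Omega(\min\{n,\mathrm{width}(\mathcal X)/\varepsilon\})$. ∎

### 3.3 Extensions

**Population risk.** Suppose that the records are i.i.d. and $\mathrm{width}(\mathcal X)=w$, with the usual measurability assumptions. By symmetrization and contraction, the expected supremum of population risk minus empirical risk over monotone functions is at most
$$\frac{2L}n\,\mathbb E\max_U\sum_{i:\,x_i\in U}\xi_i,$$
where the $\xi_i$ are independent uniform signs. Here we used that monotone functions are averages of indicators of upper sets.

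Split the sample into $w$ chains of sizes $n_1,\dots,n_w$. An upper set meets each chain in a suffix, so Doob's inequality bounds the expected maximum by $\sum_c2\sqrt{n_c}\le2\sqrt{wn}$. Since Algorithm 1 is monotone, its expected excess population risk is at most
$$4L\sqrt{w/n}+11Lw/(\varepsilon n).$$

For binary labels, use the absolute loss and predict $1$ with probability $F_D(x)$. This reaches excess error $\alpha$ with $O(w/\alpha^2+w/\alpha\varepsilon)$ samples, matching the lower bound in [10].

**Infinite width.** Give $\mathbb R^2$ the coordinatewise order, and let the $x_i$ be i.i.d. with independent continuous coordinates. The width of $m$ such points is the length of the longest decreasing subsequence of a random permutation, whose mean is $O(\sqrt m)$ [14]. Algorithm 1 then has expected excess empirical risk $O(L/\sqrt{\varepsilon n})$, without any discretization of the domain.

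## 4 DP Isotonic Prediction with Several Queries

*Proof of Theorem 3(a).* Run Algorithm 1 with parameter $\varepsilon/k$, drawing an independent $Z$ for each distinct query. Composition gives privacy for any $k$ queries, even adaptive ones. The expected risk depends only on the laws of the individual values, so Theorem 1 bounds it. ∎

For the lower bounds, identify each chain with $\{0,\dots,h-1\}$. We place an independent random instance on each chain and pad the dataset with copies of $(0,0)$. The optimal risk will be zero. It thus suffices to fix the instances on all chains but one and bound the expected loss on that chain.

*Proof of Theorem 3(b).* We encode bits along a binary search path, an idea used for private learning by Feldman and Xiao [12]. Let $\kappa=\min\{k,\lfloor\log_2h\rfloor\}$ and $r=\lfloor1/(2\varepsilon)\rfloor$. Arrange $1,\dots,2^\kappa-1$ in a complete binary search tree.

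A string $\sigma\in\{0,1\}^\kappa$ defines a path $u_1,\dots,u_\kappa$ from the root, which goes left after $u_j$ exactly when $\sigma_j=1$. The instance $D_\sigma$ has $r$ copies of each $(u_j,\sigma_j)$. Every node labeled $0$ precedes every node labeled $1$, so the labels are monotone.

Let $M(f,\sigma)$ count the indices $j$ with $\mathbf 1[f(u_j)\ge1/2]\ne\sigma_j$. For fixed $f$ and uniform $\sigma$, this count is $\mathrm{Binomial}(\kappa,1/2)$, because $u_j$ is determined by the earlier bits. For fixed $\sigma$, it depends on at most $k$ values of $f$.

Apply group privacy for each $\sigma$, comparing with the all-zero string, and then average over $\sigma$:
$$\mathbb E\,e^{-3M(F_{D_\sigma},\sigma)}\le e^{\varepsilon r\kappa}\,\mathbb E\,e^{-3M(F_{D_{\mathbf 0}},\sigma)}\le\Big(e^{1/2}\cdot\frac{1+e^{-3}}2\Big)^\kappa\le e^{-\kappa/7}.$$
By Jensen's inequality, $\mathbb E\,M(F_{D_\sigma},\sigma)\ge\kappa/21$. Each error costs at least $Rr/n$, and summing over the $w$ chains proves the claim. ∎

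*Proof of Theorem 3(c).* The packing argument of [13] needs only two values of a monotone function. For $h<7$, use part (b). Otherwise let $r=\lfloor\ln((h-1)/2)/(2\varepsilon)\rfloor=\Theta(\log h/\varepsilon)$.

For $0\le j\le h-2$, let the instance $D_j$ have $r$ copies each of $(j,0)$ and $(j+1,1)$. Let $E_j=\{f:f(j)<1/2\le f(j+1)\}$. A monotone function lies in at most one $E_j$, and membership in $E_j$ depends on two values. Hence
$$\sum_j\Pr[F_{D_j}\in E_j]\le e^{2r\varepsilon}\sum_j\Pr[F_{D_0}\in E_j]\le\frac{h-1}2.$$
For uniform $j$, the output therefore lies outside $E_j$ with probability at least $1/2$. In that case the chain contributes at least $Rr/n$ to the risk. ∎

## 5 DP Isotonic Prediction with General Lipschitz Losses

### 5.1 An Algorithm

Without convexity, both the nesting of the level sets and the use of Jensen's inequality fail. We reduce to the convex case by privately relabeling the data, a strategy due to Beimel, Nissim and Stemmer [3]. To avoid paying for the domain size, we attach the new labels to buckets of consecutive ranks. The bucket sizes are random, as in the slicing method of [6].

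Scale the loss so that $L=1$, and fix a partition of $\mathcal X$ into $w$ chains. Let $N=2^T$ be the least power of two that is at least $\max\{2,\varepsilon n\}$. Set
$$\eta=\varepsilon/15,\qquad B=\lceil\ln(8N^2)/\eta\rceil,\qquad\Gamma=\{0,1/N,\dots,(N-1)/N\}.$$

Let $\mathcal G$ be the set of maps $g:[w]\times[N]\to\Gamma$ that are non-decreasing in the second argument. For records carrying *tags* $\beta_i\in[w]\times[N]$, define
$$P(g)=\min_{f\text{ monotone}}\sum_i|f(x_i)-g(\beta_i)|,\qquad\Phi(g)=\sum_i\ell(g(\beta_i),y_i)+P(g).$$
The penalty $P$ accounts for the order relations between different chains.

**Lemma 9.** *Inserting one tagged record changes $\Phi$ by a function of $g$ that is $3$-Lipschitz in $\|\cdot\|_\infty$.*

*Proof.* Let $P^+$ be the penalty after inserting $(x,y,\beta)$. The new loss term is $1$-Lipschitz, so it suffices to show that $P^+-P$ is $2$-Lipschitz. We use an exchange familiar from discrete convex analysis [18].

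Let $\gamma=\|g-g'\|_\infty$. Let $f$ attain $P(g)$, and let $f'$ attain $P^+(g')$. Define
$$u=\mathrm{median}(f,\,f'-\gamma,\,f'+\gamma),\qquad u'=\mathrm{median}(f',\,f-\gamma,\,f+\gamma).$$
Both functions are monotone and lie between $f$ and $f'$. Also $u+u'=f+f'$.

At an old record, consider the residuals $a=f(x_i)-g(\beta_i)$ and $a'=f'(x_i)-g'(\beta_i)$. If $|f(x_i)-f'(x_i)|\le\gamma$, passing to $u,u'$ leaves them unchanged. If $\theta=f(x_i)-f'(x_i)-\gamma>0$, they become $a-\theta$ and $a'+\theta$, where $\theta\le a-a'$. By convexity, the sum of their absolute values does not increase. The remaining case is symmetric.

At the new record, $|u(x)-g(\beta)|\le|f'(x)-g'(\beta)|+2\gamma$. Summing over all records gives
$$P^+(g)+P(g')\le P(g)+P^+(g')+2\gamma.$$
Exchanging $g$ and $g'$ completes the proof. ∎

A *depth-$t$ cell* is a nonempty subset of $\mathcal G$ obtained by prescribing the first $t$ binary digits of every value. We select $g$ one digit at a time, adapting the range-halving recursion of [13].

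**Algorithm 2 (DP Isotonic Prediction for Lipschitz Losses).**

1. For $c\in[w]$ and $j\in[N+1]$, independently draw $\sigma_{c,j}\in\{B,\dots,3B\}$ with law $\pi(u)\propto e^{-\eta|u-2B|}$. Sort the records of chain $c$, breaking ties by index. Fill consecutive buckets of sizes $\sigma_{c,1},\sigma_{c,2},\dots$, and give the records in bucket $j$ the tag $(c,j)$.
2. Start from $Q_0=\mathcal G$. For $t=1,\dots,T$, choose a depth-$t$ cell $Q_t\subseteq Q_{t-1}$ with probability proportional to $\exp\big(-\frac{\eta2^{t-1}}{3T}\min_{Q_t}\Phi\big)$. Let $Q_T=\{g\}$.
3. Run Algorithm 1, with the absolute loss and privacy parameter $\eta$, on the records $(x_i,g(\beta_i))$. Round its values down to $\Gamma$.
4. With probability $1/N$, replace the result by a uniformly random constant in $\Gamma$.

Since $NB\ge n$, only the first $N$ buckets of a chain are used.

*Proof of Theorem 4(a).* Steps 3 and 4 produce monotone functions.

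**Privacy Analysis.** Fix a query, and hold all parameters of the algorithm fixed. The cell $Q_{t-1}$ has diameter at most $2^{-(t-1)}$. By Lemma 9, inserting a tagged record shifts the scores of its subcells by amounts lying in an interval of length $3\cdot2^{-(t-1)}$. By Lemma 5, each round of Step 2 is therefore $(\eta/T)$-DP. Steps 2 and 3 together are thus $2\eta$-DP under insertion or deletion of a tagged record.

Let $p(D,\sigma)$ be the probability that Step 3 answers a given $v\in\Gamma$ when the bucket sizes are $\sigma$. Let $p(D)=\mathbb E_\sigma\,p(D,\sigma)$.

Obtain $D^-$ from $D$ by deleting one record, say the $q$th in the sorted list of chain $c$. Let $J$ be the least index with $\sigma_{c,1}+\dots+\sigma_{c,J}\ge q$, and obtain $\sigma^+$ by adding $1$ to $\sigma_{c,J+1}$.

The tagged datasets arising from $(D,\sigma^+)$ and $(D^-,\sigma)$ differ only in the deleted record and in at most one record that moves between buckets $J$ and $J+1$. This amounts to at most three insertions or deletions. Hence $p(D,\sigma^+)$ and $p(D^-,\sigma)$ are within a factor $e^{6\eta}$ of each other.

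Conditioned on $J$ and all other sizes, $\sigma_{c,J+1}$ still has law $\pi$. Consecutive probabilities of $\pi$ are within a factor $e^\eta$, and each endpoint has mass
$$\delta\le2\eta e^{-\eta B}\le\eta/(4N^2).$$
So each of $p(D)$ and $\mathbb E_\sigma\,p(D,\sigma^+)$ is at most $e^\eta$ times the other, plus $\delta$.

Passing from $D$ through $D^-$ to a neighbor $D'$ gives
$$p(D)\le e^{14\eta}p(D')+(1+e^{13\eta})\delta\le e^{14\eta}p(D')+\eta/N^2.$$
After Step 4, every $v\in\Gamma$ has probability at least $1/N^2$. The final probability ratio is therefore at most $e^{14\eta}+\eta\le e^\varepsilon$.

**Utility Analysis.** Define $g^*\in\mathcal G$ on each nonempty bucket by evaluating $f^*$ at its first record and rounding down to $\Gamma$. Give empty buckets the value $\max\Gamma$. Since $f^*$ rises by at most $1$ along each chain,
$$\sum_i|f^*(x_i)-g^*(\beta_i)|\le3Bw+n/N.$$
Consequently, $\min\Phi\le\mathrm{OPT}+6Bw+2n/N$.

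Within one chain, the buckets sharing a given $(t-1)$-digit prefix form an interval, on which the next digit is non-decreasing. So $Q_{t-1}$ contains at most $(N+1)^{w2^{t-1}}$ depth-$t$ cells. Applying Lemma 5 in each round and telescoping gives
$$\mathbb E\,\Phi(g)\le\min\Phi+3wT^2\ln(N+1)/\eta.$$

Let $F$ be the function in Step 3 before rounding. Given the tags and $g$, Lipschitzness and Theorem 1 imply
$$\mathbb E\,\mathcal L^{\rm abs}(F;D)\le\sum_i\ell(g(\beta_i),y_i)+\mathbb E\sum_i|F(x_i)-g(\beta_i)|\le\Phi(g)+11w/\eta.$$
Rounding and Step 4 add at most $2n/N\le2/\varepsilon$ in expectation. The total unnormalized excess is $O(w\log^3N/\varepsilon)$. ∎

### 5.2 A Logarithmic Lower Bound

Theorem 3(c) uses two values to test the location of a jump. With a non-convex loss, we can force every good monotone fit to encode that location in a single value.

*Proof of Theorem 4(b).* Let
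$$K=\lfloor\min\{h-2,(\varepsilon n/w)^{1/3}\}\rfloor.$$
If $K$ is bounded by an absolute constant, Theorem 2 suffices. So assume that $K$ is large, and set
$$r=\lfloor\ln((K-1)/2)/(48\varepsilon)\rfloor=\Theta(\log K/\varepsilon).$$
Name the lowest elements of each chain $-1,0,\dots,K$. We pad the dataset with copies of $(-1,0)$.

*Available cost functions.* We accompany each record $(x,y)$ of the construction by $(x,0)$ and $(x,1/2)$. The total loss of this triple at value $v$ is $\ell(v,y)+\max\{v,1/2\}$, which is non-decreasing on $[1/2,1]$. Capping a function at $1/2$ therefore does not increase its risk. We may assume that all functions take values in $[0,1/2]$, where the accompanying records contribute a constant.

For $v,a\in[0,1/2]$,
$$\ell(v,a+\tfrac12)=\tfrac12-(v-a)_+,\qquad\ell(v,a)+\ell(v,0)=a+2(v-a)_+.$$
So for any $a,a'\in[0,1/2]$, four triples realize the cost $2(v-a)_+-2(v-a')_+$, up to an additive constant.

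Let $v_i=(K-i)/(4K)$ for $0\le i\le K$. Define the ramps
$$\rho_i(v)=4K\big[(v-v_i)_+-(v-v_{i-1})_+\big]\quad(i\in[K]),\qquad\tau(v)=4(v-\tfrac14)_+.$$
They are non-decreasing and satisfy $0\le\tau\le\rho_1\le\dots\le\rho_K\le1$ on $[0,1/2]$. Each of $\pm\rho_i$ is realized by $24K$ records, and each of $\pm\tau$ by $24$ records.

*The instances.* For $j\in[K-1]$, let the instance $D_j$ on a chain realize $rH_j$ up to an additive constant, where
$$H_j(f)=\sum_{i=1}^K\Big(\big[\rho_i(f(i))-\rho_i(f(0))\big]+\big[\rho_i(f(i))-\tau(f(i))\big]\Big)+1+\tau(f(j))-\tau(f(j+1)).$$
This uses at most $100rK^2\le K^3/\varepsilon\le n/w$ records, of which only $48r$ depend on $j$.

For monotone $f$, both square brackets are non-negative. The $i$th summand is therefore at least $|\rho_i(f(0))-\tau(f(i))|$. Keeping only the summands $j$ and $j+1$ gives
$$H_j(f)\ge1-(\rho_{j+1}-\rho_j)(f(0))\ge0.\tag{3}$$

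Consider the function equal to $0$ at $-1$, to $v_j$ on $\{0,\dots,j\}$, and to $1/2$ above $j$. It has $H_j=0$ and no loss on the padding. Hence the chain contributes at least $rH_j(f)/n$ to the excess risk of $f$.

*Packing.* Choose $j$ uniformly and independently on each chain, and condition on the choices for all chains but one. By group privacy applied to the single value at $0$,
$$\sum_{j=1}^{K-1}\mathbb E\,(\rho_{j+1}-\rho_j)(F_{D_j}(0))\le e^{48r\varepsilon}\,\mathbb E\,(\rho_K-\rho_1)(F_{D_1}(0))\le\frac{K-1}2.$$
By (3), the expected value of $H_j(F_{D_j})$ is at least $1/2$. Summing over the chains gives expected excess risk at least $wr/(2n)$. ∎

## 6 Additional Related Work

Dwork and Feldman [10] gave private predictors for VC classes and thresholds. For convex regression over a Euclidean ball, they obtained excess risk of order $(\varepsilon n)^{-1/2}$ by adding noise to a stable predictor. Dagan and Feldman [7] and then Li, Wang and Ye [16] improved the agnostic bounds for VC classes. Step 4 of Algorithm 2 is a standard conversion to pure DP, also used in [7].

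Naor, Nissim, Stemmer and Yan [19] and Yan [22] answer long streams of classification queries using stateful algorithms and approximate DP. The lower bounds in Theorem 3 concern a different setting, with pure DP and a function drawn before the queries arrive.

The closest relatives of Lemma 6 that we know of are the inverse sensitivity mechanism [1] and Durfee's piecewise Laplace mechanism [9]. Those mechanisms sample an output according to a score. Lemma 6 instead returns an average of perturbed solutions, with weights that do not depend on the query. This preserves monotonicity and lets us apply Jensen's inequality to the whole fit.

## 7 Conclusions

For convex losses, the cost of one private value of an isotonic fit is determined up to a constant by the width of the poset. A logarithmic factor returns with many queries, with two queries to the same monotone function, or with a non-convex loss.

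Two questions remain open. The bounds in Theorem 4 differ by a factor of about $\log^2(\varepsilon n)$ on long chains, and we have not shown that Algorithm 2 can be implemented efficiently. Also, Theorem 3 determines the dependence on $k$ for disjoint chains, but we do not know which parameter determines it for an arbitrary poset.
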